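\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{mechanism}{Mechanism}{\bfseries}{\rmfamily}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lw}{\mathsf{LW}}
\newcommand{\opt}{\mathsf{OPT}}

\begin{document}
\title{Pareto-Optimal Auctions with Externalities on Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Zheng, Cheng, Xu and Deng introduced auctions of one divisible item in which a bidder's budget grows with the amount won by her rivals. They assume that the externalities are homogeneous, meaning that each bidder reacts equally to all rivals, and they measure efficiency by liquid welfare. We ask for which externalities a truthful auction can be Pareto optimal, as the clinching auction is for fixed budgets.

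Our main result answers this question for all public, nonnegative, linear externalities under which no budget is identically zero. A deterministic auction that is truthful, individually rational and Pareto optimal, and never pays a bidder, exists \emph{if and only if the externalities are homogeneous}. Thus one bidder who weighs two rivals differently, by any amount, rules out every such auction. In the homogeneous case, no such auction guarantees a constant fraction of the optimal liquid welfare. However, if the most important bidder's contribution is removed from the benchmark, a clinching auction achieves the ratio $1/2$, and no such auction does better.
\end{abstract}

\section{Introduction}

Budgets prevent an auction from simply selling to the bidder who values the item most. A basic requirement remains: when the auction ends, there should be no further trade that helps some participant and hurts none. For fixed public budgets this requirement, Pareto optimality, is compatible with truthfulness. The adaptive clinching auction of Dobzinski, Lavi and Nisan~\cite{DLN} achieves both.

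Budgets need not be fixed. A firm may release more money when it sees a competitor acquire a resource. Zheng et al.~\cite{ZCXD} model this by making a bidder's budget proportional to the total amount allocated to the others. They give a truthful $1/3$-approximation for liquid welfare and show that no truthful mechanism beats $1/2$. Their externalities are \emph{homogeneous}: it matters how much the rivals win, but not which rival wins it. They suggest heterogeneous externalities as a direction for further work.

We study a question that the liquid welfare objective leaves aside: \emph{which externalities on budgets are compatible with a truthful, Pareto-optimal auction?} Homogeneity might appear to be only a convenient first case. We show that, among linear externalities, it is exactly the condition required.

\subsection{Our Contributions}

Bidder $i$ has the public budget $\sum_{j\ne i}\alpha_{ij}x_j$, where $x_j$ is the share of bidder $j$. Her factors $\alpha_{ij}$ are nonnegative and not all zero, and are otherwise arbitrary. We call a deterministic mechanism a \emph{Pareto auction} if it is truthful, individually rational and Pareto optimal, and never pays a bidder.

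\begin{itemize}
\item We prove that a Pareto auction exists if and only if, for each $i$, the factor $\alpha_{ij}$ is the same for all $j\ne i$ (Theorem~\ref{thm:main}). The main work is the impossibility, which holds for \emph{every} heterogeneous matrix, sparse or dense. In the homogeneous case the clinching auction can be adapted (Theorem~\ref{thm:exist}).
\item We show that the obstruction persists when positive baseline budgets are added (Theorem~\ref{thm:base}). In any fixed-budget market with at least three bidders, letting the poorest bidder react to a single rival, however slightly, destroys all Pareto auctions.
\item We determine the cost of Pareto optimality in the model of~\cite{ZCXD} (Theorem~\ref{thm:lw}). Pareto auctions have no constant approximation ratio for liquid welfare. Against the optimum without the most important bidder's contribution, their best ratio is exactly $1/2$.
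\end{itemize}

\subsection{Related Work}

\paragraph{Pareto Optimality with Budget Constraints.}
Clinching is due to Ausubel~\cite{Aus}. Dobzinski et al.~\cite{DLN} adapted it to budgets and proved uniqueness for two bidders. Bhattacharya et al.~\cite{BCMX} analyzed its continuous version. Goel et al.\ extended it to polymatroids~\cite{GMP12} and to budgets that are concave, nondecreasing functions of the bidder's own share~\cite{GMP14}. When the whole item is sold, a homogeneous budget is a \emph{decreasing} function of the bidder's own share, so the last result does not apply as stated. Still, our mechanism and the proof of its Pareto optimality follow these papers closely.

\paragraph{Impossibility Results.}
Truthfulness and Pareto optimality are known to conflict for private budgets~\cite{DLN}, for heterogeneous items~\cite{DHS}, and for decreasing marginal values or some non-polymatroidal environments~\cite{GMP12}. Our setting has one divisible item, linear values and public budgets, so the conflict has a different source. From this literature we take the method of combining a no-trade condition with Myerson's payment identity~\cite{Mye}.

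\paragraph{Liquid Welfare and Externalities.}
Dobzinski and Paes Leme~\cite{DP} introduced liquid welfare and showed that, with fixed budgets, the clinching auction attains half of the optimum. See~\cite{LX,KST} for later guarantees for auctions with budgets. Theorem~\ref{thm:lw} shows that externalities break this compatibility of the two efficiency notions. Classical work on auctions with externalities, such as~\cite{JMS}, lets a rival's allocation affect utilities instead of budgets. We know of no earlier study of Pareto optimality when budgets depend on rivals' allocations.

\subsection{Paper Organization}
Section~\ref{sec:prelim} gives the model. Section~\ref{sec:hom} treats homogeneous externalities, and Section~\ref{sec:het} proves the impossibility for all others. Section~\ref{sec:lw} analyzes liquid welfare, and Section~\ref{sec:concl} concludes. All deferred proofs are in the appendix.

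\section{Preliminaries}\label{sec:prelim}

One divisible item is sold to $n\ge2$ bidders. Bidder $i$ has a private per-unit value $v_i\in(0,\infty)$. An allocation is a vector $\vx\ge0$ with $\sum_ix_i\le1$. The \emph{budget} of bidder $i$ is
\[
B_i(\vx)=\sum_{j}\alpha_{ij}x_j ,
\]
where the factors $\alpha_{ij}\ge0$ are public and $\alpha_{ii}=0$. As in~\cite{ZCXD}, we exclude bidders whose budget is identically zero, so $M_i:=\max_j\alpha_{ij}>0$. We call $j$ a \emph{favorite} of $i$ if $\alpha_{ij}=M_i$, and we write $m$ for the smallest positive factor.

\begin{definition}[Homogeneity]
The externalities are \emph{homogeneous} if there are numbers $\alpha_i$ with $\alpha_{ij}=\alpha_i$ for all $j\ne i$. Otherwise they are \emph{heterogeneous}.
\end{definition}

An outcome $(\vx,\vp)$, with payments $\vp\in\mathbb R^n$, is \emph{feasible} if $p_i\le B_i(\vx)$ for all $i$. Bidder $i$ has utility $v_ix_i-p_i$ if $p_i\le B_i(\vx)$, and $-\infty$ otherwise. The seller has utility $\sum_ip_i$.

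\begin{definition}[Pareto Optimality]
A feasible outcome is \emph{Pareto optimal} if no feasible outcome is at least as good for every bidder and for the seller, and strictly better for one of them.
\end{definition}

The alternative outcome may compensate a bidder who gives up part of her share. Without this usual convention, giving the item to a fixed bidder for free would count as Pareto optimal.

\begin{definition}[Pareto Auction]
A \emph{Pareto auction} is a map from bid profiles to outcomes such that (i) bidding her value is a dominant strategy for each bidder; (ii) it gives her nonnegative utility; (iii) all payments are nonnegative; and (iv) the outcome is Pareto optimal for the reported values.
\end{definition}

The map may depend on the factors $\alpha_{ij}$ in any way. By (ii), all its outcomes are feasible, and feasibility does not depend on the true values. Hence Myerson's Lemma (Lemma~\ref{lem:mye}) applies. The share $x_i$ is nondecreasing in $v_i$, and the utility $u_i:=v_ix_i-p_i$ satisfies
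\begin{equation}\label{eq:env}
u_i(\vv)=\int_0^{v_i}x_i(z,\vv_{-i})\,dz .
\end{equation}
Pareto optimality gives a relation in the other direction, from utilities to shares.

\begin{lemma}\label{lem:lp}
If $(\vx,\vp)$ is Pareto optimal and gives utilities $u_i$, then $\vx$ is an optimal solution of
\begin{equation}\label{eq:lp}
\max\Big\{\vv\cdot\vx' \;:\; \vx'\ge0,\ \sum_ix_i'=1,\ v_ix_i'-u_i\le B_i(\vx')\ \text{for all }i\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Giving away an unsold remainder helps its recipient and lowers no budget. So $\sum_ix_i=1$, and $\vx$ satisfies the constraints. For any $\vx'$ that satisfies them, the payments $p_i'=v_ix_i'-u_i$ are feasible and preserve every bidder's utility. They change the revenue by $\vv\cdot\vx'-\vv\cdot\vx$, which therefore cannot be positive. \qed
\end{proof}

\section{A Pareto Auction for Homogeneous Externalities}\label{sec:hom}

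We begin with the model of~\cite{ZCXD}.

\begin{theorem}\label{thm:exist}
For homogeneous externalities, Mechanism~\ref{mech} is a Pareto auction.
\end{theorem}

\subsection{Mechanism Design}

If the whole item is allocated, then $B_i(\vx)=\alpha_i(1-x_i)$. A unit bought at price $t$ thus uses up $t+\alpha_i$ of the bidder's unspent budget. We run a clinching auction with demands computed accordingly.

\begin{mechanism}[Clinching with Shrinking Budgets]\label{mech}
A price $t$ rises from $0$. The set $S$ of active bidders is initially $[n]$. Each $i\in S$ has a \emph{surplus} $\sigma_i$, a \emph{demand} $D_i$ and a \emph{clinched share} $C_i$, given by $\sigma_i(0)=0$ and
\[
D_i=\frac{\alpha_i+\sigma_i}{\alpha_i+t},\qquad
C_i=\Big(1-\sum_{j\in S-i}D_j\Big)^+,\qquad
\frac{d\sigma_i}{dt}=C_i .
\]
Bidders leave one at a time when $t$ reaches their bids, with ties broken by index. When bidder $k$ leaves, there are two cases.
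\begin{itemize}
\item If $\sum_{j\in S-k}D_j>1$, she receives and pays nothing, and the auction continues with $S-k$.
\item Otherwise the auction stops at the price $\tau=t$. Each bidder $i\in T:=S-k$ receives $x_i=D_i$, and bidder $k$ receives $x_k=C_k$. Each $i\in S$ pays $p_i=\tau x_i-\sigma_i(\tau)$.
\end{itemize}
\end{mechanism}

Between departures the differential equation is Lipschitz, so it has a unique solution.

\subsection{Theoretical Guarantees of the Mechanism}

\begin{lemma}[Monotonicity]\label{lem:mono}
While bidder $i$ is active, $D_i$ is nonincreasing, $C_i$ is nondecreasing, and $C_i\le D_i\le1$.
\end{lemma}
\begin{proof}
Let $E=\sum_{j\in S}D_j-1$. Then $D_i-C_i=\min\{D_i,E\}$ and
\[
\frac{dD_i}{dt}=-\frac{\min\{D_i,E\}}{\alpha_i+t}.
\]
We have $E>0$ initially and after each departure that does not stop the auction. While $E>0$, we have $dE/dt\ge-nE/m$, so $E$ stays positive. The claims follow, since $D_i(0)=1$ and $S$ only shrinks. \qed
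\end{proof}

In particular, the auction stops at the latest when one of the last two bidders leaves, and it allocates the whole item.

\begin{proof}[of Theorem~\ref{thm:exist}]
For $i\in T+k$ we have $p_i-\alpha_i(1-x_i)=(\alpha_i+\tau)(x_i-D_i)\le0$. Thus the outcome is feasible, and the bidders in $T$ exhaust their budgets.

Fix the bids of everyone but $i$, and let $\tau_i$ be the stopping price if $i$ never leaves. If her bid $z$ makes her leave before that stop, she receives her current share $C_i$ and pays $zC_i-\sigma_i(z)$. This includes the first case of the mechanism, where $C_i=0$ and hence $\sigma_i=0$. Otherwise she receives $D_i(\tau_i)$ and pays $\tau_iD_i(\tau_i)-\sigma_i(\tau_i)$. By Lemma~\ref{lem:mono}, her share is nondecreasing in $z$. Since $\sigma_i$ is the integral of $C_i$, her payment is the one in Lemma~\ref{lem:mye}. This proves (i)--(iii).

For (iv), let $(\vx',\vp')$ be feasible and at least as good for every bidder, and put $\Delta_i=x_i'-x_i$. We claim that $p_i'-p_i\le\tau\Delta_i$, strictly if $i$ is strictly better off. If $i\in T$ and $\Delta_i>0$, then $p_i'\le\alpha_i(1-x_i')<p_i$. In all other cases $p_i'-p_i\le v_i\Delta_i\le\tau\Delta_i$, because $v_i\ge\tau$ on $T$, $v_k=\tau$, and the remaining bidders have $v_i\le\tau$ and $\Delta_i\ge0$. Since $\sum_i\Delta_i\le0$, the seller does not gain, and she loses if any bidder gains. \qed
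\end{proof}

\section{Impossibility for Heterogeneous Externalities}\label{sec:het}

Our main result is that Theorem~\ref{thm:exist} covers every case in which a Pareto auction exists.

\begin{theorem}\label{thm:main}
Let the budgets be $B_i(\vx)=\sum_{j\neq i}\alpha_{ij}x_j$, with public factors $\alpha_{ij}\ge0$ and no budget identically zero. A Pareto auction exists if and only if the externalities are homogeneous.
\end{theorem}

\paragraph{The Role of Homogeneity.}
Here is the intuition. To pay anything, the highest bidder, say bidder 1, must leave part of the item to a rival. Under homogeneity this rival is the runner-up. Otherwise it can be a favorite, bidder 2, who bids less than the runner-up, bidder 3. Suppose that bidder 1 pays the value she displaces, $v_3-v_2x_2$. Equating this with her budget $\alpha_{12}x_2$ gives $x_2=v_3/(v_2+\alpha_{12})$, which \emph{decreases} in $v_2$.

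The true payment has a correction term, because bidder 1 may herself receive a share when she is outbid. The correction has the same order as the effect just described, and for some matrices the two cancel to that order. We first compute both terms for small values. We then treat the matrices with cancellation separately.

\subsection{Pareto Auctions at Small Values}

Fix a Pareto auction, and write $W=\vv\cdot\vx$. By duality for~\eqref{eq:lp}, at each profile there are $q\in\mathbb R$ and $\mu_1,\dots,\mu_n\ge0$ such that $W=q+\sum_i\mu_iu_i$ and
\begin{equation}\label{eq:dual}
(1-\mu_j)v_j+\sum_i\mu_i\alpha_{ij}\le q\quad\text{for all }j,\text{ with equality if }x_j>0 .
\end{equation}
Moreover, $\mu_i>0$ implies $p_i=B_i(\vx)$. Say that $i$ \emph{supports} $j$ if $\mu_i\alpha_{ij}>0$. In that case
\begin{equation}\label{eq:supp}
m\,x_j\le B_i(\vx)=p_i\le v_ix_i .
\end{equation}

In the next lemma, $K>1$ is fixed, all values lie in $(0,K\eps]$, and $\eps\to0$. The constant $\kappa$ and all implied constants depend only on $K$ and the matrix $(\alpha_{ij})$. The proof is in Appendix~\ref{app:est}.

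\begin{lemma}[Estimates]\label{lem:est}
There is a constant $\kappa>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $v_j\le\max_iv_i-\kappa\eps^2$ and $x_j>0$, then $j$ has a supporter, and $x_j=O(\eps)$.
\item[(b)] Suppose that $v_a\ge s+\kappa\eps^2$, where $s=\max_{j\ne a}v_j$. Let
\[
c=\min_{j:\,\alpha_{aj}>0}\frac{v_a-v_j}{\alpha_{aj}} .
\]
Call $j\ne a$ a \emph{beneficiary} if $x_j>0$ and $a$ is her only supporter. Every beneficiary has $(v_a-v_j)/\alpha_{aj}=c+O(\eps^2)$, and every other $j\ne a$ has $x_j=O(\eps^2)$. Furthermore,
\[
B_a(\vx)=s+O(\eps^2),\qquad W=v_a-cs+O(\eps^3).
\]
\item[(c)] If $\vv_{-i}$ is fixed and $z^+-z^-=2\eps^{3/2}$, then
\[
\int_{z^-}^{z^+}x_i(z,\vv_{-i})\,dz=W(z^+,\vv_{-i})-W(z^-,\vv_{-i})+o(\eps^2).
\]
\end{enumerate}
\end{lemma}

Part (c) lets us integrate across a near-tie between the two highest bidders without knowing how the item is divided there.

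\subsection{Proof of the Characterization}

In the next two lemmas, $1,2,3$ stand for any three distinct bidders.

\begin{lemma}[Unequal Reactions]\label{lem:test}
Suppose that a Pareto auction exists and $\alpha_{13}<\alpha_{12}=M_1$. Then $\alpha_{31}<M_3\le M_1$. If $M_3=M_1$, then also $\alpha_{31}=0$ and $\alpha_{32}=M_3$.
\end{lemma}
\begin{proof}
Choose $K>1$ with $(K-1)M_1>K\alpha_{13}$. For fixed $w\in[0,1)$, consider the profiles
\[
v_1=z\eps\ \ (0<z\le K),\qquad v_2=w\eps+\eps^2,\qquad v_3=\eps,\qquad v_k=\eps^3\ \ (k\ge4).
\]
The limits of $v_j/\eps$ are $w_1=z$, $w_2=w$, $w_3=1$ and $w_k=0$. Define the piecewise linear functions
\[
f_w(z)=\min_{j:\,\alpha_{3j}>0}\frac{1-w_j}{\alpha_{3j}}\ \text{ on }[0,1],\qquad
g_w(z)=\min_{j:\,\alpha_{1j}>0}\frac{z-w_j}{\alpha_{1j}}\ \text{ on }[1,K].
\]
By the choice of $K$, we have $g_w(K)=(K-w)/M_1$.

\smallskip\noindent\textbf{Step 1: the utility of bidder 1.}
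Let $z<1$ not be a breakpoint of $f_w$, and apply Lemma~\ref{lem:est}(b) with $a=3$. If bidder 1 does not attain the minimum in $f_w(z)$, then $x_1=O(\eps^2)$ and $f_w'(z)=0$. If she does, she is the only minimizer. Then $\alpha_{31}x_1=\eps\max\{z,w\}+O(\eps^2)$ and $f_w'(z)=-1/\alpha_{31}$. In both cases
\[
x_1/\eps\longrightarrow-f_w'(z)\max\{z,w\}.
\]
If $z\in(1,K)$ is not a breakpoint of $g_w$, every minimizer $j$ has $\alpha_{1j}=1/g_w'(z)$. The same lemma with $a=1$ gives $(1-x_1)/\eps\to g_w'(z)$.

By Lemma~\ref{lem:est}(a), both ratios are uniformly bounded for $|z-1|\ge\sqrt\eps$, so dominated convergence applies there. By parts (b) and (c), the range $|z-1|\le\sqrt\eps$ contributes
\[
\eps^{3/2}+\eps^2\big(f_w(1)-g_w(1)\big)+o(\eps^2)
\]
to the integral in~\eqref{eq:env}. Adding the three ranges, we obtain at $v_1=K\eps$
\begin{equation}\label{eq:u1}
u_1=(K-1)\eps+\eps^2\Big(h(w)-\frac{K-w}{M_1}\Big)+o(\eps^2),
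\end{equation}
where, integrating by parts,
\[
h(w):=f_w(1)-\int_0^1f_w'(z)\max\{z,w\}\,dz=wf_w(0)+\int_w^1f_w(z)\,dz .
\]

\noindent\textbf{Step 2: the share of bidder 2.}
Let $v_1=K\eps$. Since $B_1(\vx)=\eps+O(\eps^2)$, there is a beneficiary. Hence $\mu_1>0$ and $v_1x_1-u_1=B_1(\vx)$. By~\eqref{eq:u1}, this reads
\begin{equation}\label{eq:tight}
\sum_{j\ne1}(v_1+\alpha_{1j})x_j=v_1-u_1=\eps+\eps^2\Big(\frac{K-w}{M_1}-h(w)\Big)+o(\eps^2).
\end{equation}
So the right side is an upper bound on $(v_1+M_1)x_2$ for every $w$.

For $w=0$ this bound is attained up to $O(\eps^3)$. Indeed, bidder 3 is not a beneficiary, by Lemma~\ref{lem:est}(b) and the choice of $K$. Neither is any $k\ge4$, since~\eqref{eq:dual} would give
\[
q=(1-\mu_k)\eps^3+\mu_1\alpha_{1k}<(1-\mu_2)\eps^2+\mu_1M_1\le q .
\]
Here we used $\mu_2=O(\eps)$, which is proved in Appendix~\ref{app:est}. Thus $x_k=O(\eps^2)$ for all $k\ge3$, and so $v_ix_i=O(\eps^3)$ for all $i\ne1$. Each $k\ge3$ with $x_k>0$ has a supporter $i\ne1$, and~\eqref{eq:supp} improves the bound to $x_k=O(\eps^3)$.

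Passing from $w=0$ to $w>0$ only raises $v_2$, so it cannot lower $x_2$. Comparing the terms of order $\eps^2$ in~\eqref{eq:tight}, we get
\begin{equation}\label{eq:key}
h(0)-h(w)\ge\frac{w}{M_1}\qquad\text{for all }w\in(0,1).
\end{equation}

\noindent\textbf{Step 3: the factors of bidder 3.}
If $\alpha_{31}=M_3$, then $f_0(z)=(1-z)/M_3$ and $f_w(z)\ge(1-\max\{z,w\})/M_3$. Hence $h(0)-h(w)\le w^2/(2M_3)$, which violates~\eqref{eq:key} for small $w$. So $\alpha_{31}<M_3$.

Next, $f_w$ is nonincreasing and $f_w\ge(1-w)f_0$. Thus $h(w)\ge\int_0^1f_w\ge(1-w)h(0)$. Together with~\eqref{eq:key} and $f_0\le1/M_3$, this gives
\[
\frac1{M_1}\le h(0)=\int_0^1f_0(z)\,dz\le\frac1{M_3}.
\]
If $M_3=M_1$, then $f_0\equiv1/M_3$. This forces $\alpha_{31}=0$, since otherwise $f_0(1)=0$. Then $f_w$ is the constant $h(w)$, which is at most $(1-w)/M_3$ by~\eqref{eq:key}. This is possible only if $\alpha_{32}=M_3$. \qed
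\end{proof}

One configuration survives this test: two bidders who ignore each other and react equally to a common favorite.

\begin{lemma}[Common Favorite]\label{lem:star}
Suppose that $\alpha_{13}=\alpha_{31}=0$, $\alpha_{12}=\alpha_{32}=M_1=M_3$, and $\alpha_{21}=\alpha_{23}=M_2$. Then there is no Pareto auction.
\end{lemma}

The proof is in Appendix~\ref{app:star}. It solves~\eqref{eq:lp} explicitly and finds that bidder 2's share violates monotonicity at the next order.

\begin{proof}[of Theorem~\ref{thm:main}]
Sufficiency is Theorem~\ref{thm:exist}. Suppose that a Pareto auction exists for heterogeneous externalities. Label the bidders so that $\alpha_{13}<\alpha_{12}=M_1$. Lemma~\ref{lem:test} gives $\alpha_{31}<M_3\le M_1$. We can therefore apply it again with bidders 1 and 3 exchanged, using any favorite of bidder 3, and obtain $M_1\le M_3$. The equality cases of the two applications give $\alpha_{13}=\alpha_{31}=0$ and $\alpha_{32}=M_3=M_1$.

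If $\alpha_{21}<M_2$, Lemma~\ref{lem:test} would give $\alpha_{12}<M_1$, which is false. Likewise, $\alpha_{23}<M_2$ would give $\alpha_{32}<M_3$. So $\alpha_{21}=\alpha_{23}=M_2$, contradicting Lemma~\ref{lem:star}. \qed
\end{proof}

\subsection{Baseline Budgets}

The impossibility does not depend on budgets vanishing when the rivals receive nothing. The following is proved in Appendix~\ref{app:base}. Here a bidder's factors may all be zero.

\begin{theorem}\label{thm:base}
Let $B_i(\vx)=\beta_i+\sum_{j\neq i}\alpha_{ij}x_j$, with public $\beta_i>0$ and $\alpha_{ij}\ge0$. If three distinct bidders $i,j,k$ satisfy $\alpha_{ij}>\alpha_{ik}$ and $\beta_k\ge\beta_i$, then there is no Pareto auction.
\end{theorem}

With equal baselines, this excludes every heterogeneous matrix. With arbitrary positive baselines, it applies whenever a poorest bidder reacts unequally to two rivals.

\section{Liquid Welfare of Pareto Auctions}\label{sec:lw}

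We return to homogeneous externalities. The \emph{liquid welfare} of an allocation is $\lw(\vx)=\sum_i\min\{v_ix_i,B_i(\vx)\}$. For $R\subseteq[n]$, let
\[
\opt(R)=\max_{\vx}\sum_{i\in R}\min\{v_ix_i,B_i(\vx)\},
\]
where $\vx$ ranges over allocations to all $n$ bidders. Put $\opt=\opt([n])$ and $\opt^-=\min_a\opt([n]-a)$. The second benchmark discards the contribution of the most important bidder, but her share still raises the other budgets.

\begin{theorem}\label{thm:lw}
For homogeneous externalities, the allocation $\vx$ of Mechanism~\ref{mech} satisfies
\[
\lw(\vx)\ge\frac12\,\opt^-\qquad\text{and}\qquad\lw(\vx)\ge\frac{1-\max_ix_i}{2-\max_ix_i}\,\opt .
\]
No family of Pareto auctions guarantees, on all homogeneous instances, $\rho\cdot\opt$ for a constant $\rho>0$, or $\rho\cdot\opt^-$ for a constant $\rho>1/2$.
\end{theorem}

The mechanism of~\cite{ZCXD} obtains its ratio of $1/3$ by limiting every share to $1/2$. Mechanism~\ref{mech} has the same ratio whenever its outcome respects that limit.

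\subsection{Approximation Guarantee}

Each term of $\opt(R)$ is at most $\alpha_i$, and also at most $v_i\min\{x_i,\frac{\alpha_i}{\alpha_i+v_i}\}$. Therefore
\begin{equation}\label{eq:optub}
\opt(R)\le\sum_{i\in R}\alpha_i,\qquad
\opt(R)\le\int_0^\infty\min\Big\{1,\sum_{i\in R:\,v_i>t}\frac{\alpha_i}{\alpha_i+v_i}\Big\}\,dt .
\end{equation}
Let $Q=T$ if $\tau x_k\le B_k(\vx)$, and $Q=T+k$ otherwise. Each $i\in Q$ contributes $\alpha_i(1-x_i)\ge\tau x_i-\sigma_i(\tau)$ to the liquid welfare. If $k\notin Q$, she contributes $\tau x_k$. Hence
\begin{equation}\label{eq:lwlb}
\lw(\vx)\ge\tau-\sum_{i\in Q}\sigma_i(\tau)=\int_0^\tau\Big(1-\sum_{i\in Q}C_i(t)\Big)\,dt .
\end{equation}
The integrand is $1$ unless some $i\in Q$ has $C_i>0$. In that case $1-C_i=\sum_{j\in S-i}D_j$. Since $C_j\le D_j$, the integrand is then at least $\sum_{j\in S\setminus Q}D_j$. An active bidder has $D_j\ge\alpha_j/(\alpha_j+v_j)$, and all values outside $Q$ are at most $\tau$. So~\eqref{eq:optub} and~\eqref{eq:lwlb} give $\lw(\vx)\ge\opt([n]\setminus Q)$.

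We also have $\lw(\vx)\ge\sum_{i\in Q}\alpha_i(1-x_i)$. If $a\in Q$ has the largest factor, this sum is at least $\sum_{i\in Q-a}\alpha_i\ge\opt(Q-a)$. It is also at least $(1-\max_ix_i)\,\opt(Q)$. Both guarantees follow because $\opt(\cdot)$ is subadditive.

\subsection{Upper Bounds on the Approximation Ratio}

Under homogeneity, the budget constraints in~\eqref{eq:lp} become
\begin{equation}\label{eq:cap}
x_i'\le\frac{\alpha_i+u_i}{\alpha_i+v_i},
\end{equation}
so an optimal solution fills these caps in decreasing order of value. This lets us reduce the upper bounds to computations for Mechanism~\ref{mech}.

\begin{lemma}\label{lem:uniq}
For homogeneous externalities, all Pareto auctions agree on profiles with pairwise distinct values.
\end{lemma}
\begin{proof}
Take two Pareto auctions, with shares $x_i,\tilde x_i$ and utilities $u_i,\tilde u_i$. At a profile with distinct values, the greedy rule gives $|x_i-\tilde x_i|\le\frac2m\sum_j|u_j-\tilde u_j|$. Let $\delta(t)$ be the supremum of $\sum_j|u_j-\tilde u_j|$ over such profiles with $\sum_jv_j\le t$. Then $\delta$ is nondecreasing and $\delta(t)\le t$. The path of integration in~\eqref{eq:env} meets only finitely many ties, so $\delta(t)\le\frac{2n}{m}\int_0^t\delta$. Gr\"onwall's inequality gives $\delta\equiv0$. \qed
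\end{proof}

For the benchmark $\opt$, let $v_1=\alpha_1=V>1$, and let all other values be at most $1$. In any Pareto auction, for every bid $z>1$, bidder 1 receives her cap $(V+u_1)/(V+z)$. By~\eqref{eq:env}, this ratio is constant in $z$, so $x_1\ge V/(V+1)$. Thus $\lw(\vx)\le(V+1)(1-x_1)\le1$. Splitting the item equally between bidders 1 and 2 shows that $\opt\ge V/2$.

For the benchmark $\opt^-$, let $V\ge3$ and take
\[
(\alpha_1,\dots,\alpha_4)=(1,1,V,V),\qquad\vv=(V+1,\;V,\;1,\;1-1/V).
\]
By Lemma~\ref{lem:uniq}, it suffices to run Mechanism~\ref{mech}. Up to price $1$, bidders 1, 2 and 3 each demand at least $1/2$, so nobody clinches. The auction stops when bidder 3 leaves, with $\vx=(\frac12,\frac12,0,0)$ and $\lw(\vx)=1$. For any discarded bidder $a$, give $1/V$ to each of bidders 1 and 2, and the rest to a bidder in $\{3,4\}-a$. This shows that $\opt^-\ge2-4/V$. Letting $V\to\infty$ in both examples completes the proof of Theorem~\ref{thm:lw}.

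\section{Conclusion}\label{sec:concl}

Among nonnegative linear externalities with no identically zero budget, the homogeneous ones are exactly those that admit a Pareto auction. Even for them, Pareto optimality is incompatible with a constant approximation of liquid welfare, although the unbounded part of the loss is due to one bidder.

For unequal baseline budgets, Theorem~\ref{thm:base} gives only a necessary condition, and we do not know the full characterization. We have also not treated nonlinear externalities, or mechanisms that may pay some bidders while running no deficit overall.

\appendix

\section{Omitted Proofs in Section~\ref{sec:het}}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

We have $q\le W\le\max_iv_i\le K\eps$. Let $i$ have the largest multiplier, and apply~\eqref{eq:dual} to a favorite $j$ of $i$. This gives $\mu_i(M_i-v_j)\le q$, so all multipliers are $O(\eps)$. Applying~\eqref{eq:dual} to a highest bidder then gives, for a suitable $\kappa$,
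\begin{equation}\label{eq:q}
\max_iv_i-\kappa\eps^2<q\le\max_iv_i .
\end{equation}

\noindent\textbf{Part (a).}
Here $v_j<q$, and~\eqref{eq:dual} holds with equality. So $j$ has a supporter, and~\eqref{eq:supp} gives $x_j=O(\eps)$.

It follows that, outside an interval of length $2\kappa\eps^2$ around the highest rival bid, a bidder's share is $O(\eps)$ below that bid and $1-O(\eps)$ above it. By~\eqref{eq:env}, for every $i$,
\begin{equation}\label{eq:uapprox}
u_i=\Big(v_i-\max_{j\ne i}v_j\Big)^++O(\eps^2).
\end{equation}

\noindent\textbf{Part (b).}
By (a), $x_i=O(\eps)$ for all $i\ne a$. If $j\ne a$ has $x_j>0$ and is not a beneficiary, she has a supporter $i\ne a$. Then~\eqref{eq:supp} gives $x_j=O(\eps^2)$.

By~\eqref{eq:dual} and~\eqref{eq:q}, $\mu_a\alpha_{aj}\le v_a-v_j+O(\eps^2)$ for all $j$, so $\mu_a\le c+O(\eps^2)$. For a beneficiary, $\mu_a\alpha_{aj}=v_a-v_j+O(\eps^2)$. Hence her ratio $(v_a-v_j)/\alpha_{aj}$ is $c+O(\eps^2)$.

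By~\eqref{eq:uapprox}, $p_a=v_ax_a-u_a=s+O(\eps^2)$. If there is a beneficiary, then $B_a(\vx)=p_a$. If there is none, then $0\le p_a\le B_a(\vx)=O(\eps^2)$. In both cases $B_a(\vx)=s+O(\eps^2)$. Finally, since $c=O(\eps)$,
\[
v_a-W=\sum_{j\ne a}(v_a-v_j)x_j=c\,B_a(\vx)+O(\eps^3)=cs+O(\eps^3).
\]

\noindent\textbf{Part (c).}
Take two bids $z,z'$ of bidder $i$, and mark quantities at $z'$ with a prime. Multiply the constraints~\eqref{eq:dual} at $z$ by $x_j'$ and add them. This gives
\[
\vv\cdot\vx'\le q+\sum_l\mu_l\big(v_lx_l'-B_l(\vx')\big)\le q+\sum_l\mu_l\big(u_l'+|z'-z|\big).
\]
By~\eqref{eq:uapprox}, $u_l'\le u_l+|z'-z|+O(\eps^2)$. Since $W(z)=q+\sum_l\mu_lu_l$, we get
\[
W(z')\le W(z)+(z'-z)\,x_i(z')+O\big(\eps|z'-z|+\eps^3\big).
\]
The same holds with $z$ and $z'$ exchanged. So for $z<z'$, up to the stated error, $W(z')-W(z)$ lies between $(z'-z)x_i(z)$ and $(z'-z)x_i(z')$. By monotonicity, so does $\int_z^{z'}x_i$.

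Divide $[z^-,z^+]$ into $N=\lceil\eps^{-3/4}\rceil$ equal parts and add these estimates. The total error is at most $2\eps^{3/2}/N+O(\eps^{5/2}+N\eps^3)=O(\eps^{9/4})$. \qed

\subsection{Proof of Lemma~\ref{lem:star}}\label{app:star}

Suppose that a Pareto auction exists. Rescale money so that $M_1=M_3=1$, and fix $s\in(0,1)$ with $2s^2\le M_2$. Let $v_2=b=s-d$ with $0<d<s/10$, and let $v_k=s/2$ for $k\ge4$. We consider $v_1,v_3\le3s/2$ with $\bar v:=\max\{v_1,v_3\}>b$, and we write $y=x_2$. Below, $d\to0$ with $s$ fixed.

\paragraph{The allocation.}
Relax~\eqref{eq:lp} by keeping only the budget constraints of bidders 1 and 3. In an optimal solution, a bidder with value below $b$ receives nothing, since her share could be moved to bidder 2. Also $y\le\bar v(1-y)$. Otherwise both constraints are slack, and part of $y$ could be moved to the highest bidder. Consequently $by\le2s^2(1-y)\le M_2(x_1+x_3)$, so the omitted constraints hold. The auction's allocation is therefore optimal for the relaxation.

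Now let $v_1,v_3>b$, and put $r_i=1/v_i$ and $U_i=u_i/v_i$ for $i\in\{1,3\}$. By the previous paragraph and~\eqref{eq:env}, $u_i\le v_i-b$, so $U_i\le2/5$. The two constraints read $x_i\le r_iy+U_i$. Define
\[
y_{\rm lo}=\frac{1-U_1-U_3}{1+r_1+r_3},\qquad y_{\rm hi}=\frac{1-U_1}{1+r_1}.
\]
The smallest feasible $y$ is $y_{\rm lo}>0$. Suppose that $v_1\ge v_3$. For a given $y$, it is optimal to serve bidder 1 first. The resulting objective has slope $1+b-(1+r_1)/r_3$ on $[y_{\rm lo},y_{\rm hi}]$, and it decreases beyond $y_{\rm hi}$. Together with the symmetric case, this gives three regions:
\begin{itemize}
\item If $r_1>(1+r_3)/(1+b)$, then $x_1=0$.
\item If $(1+b)r_3-1<r_1<(1+r_3)/(1+b)$, then $p_1=p_3=y=y_{\rm lo}$. We call this region the \emph{band}.
\item If $r_1<(1+b)r_3-1$, then $x_3=0$ and $p_1=y=y_{\rm hi}$.
\end{itemize}
In these variables, \eqref{eq:env} says that $U_i$ is locally absolutely continuous in $r_i$, with $\partial U_i/\partial r_i=-p_i$ almost everywhere.

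\paragraph{Crossing the band.}
Let $y_0=s/(2+s)$. At points of the band with $v_1,v_3=b+O(d)$, we have $U_i=O(d)$, and hence $y=y_0+O(d)$. For $v_3=s$, the band is $r^-<r_1<r^+$, where
\[
r^-=\frac1s-\frac ds,\qquad r^+=\frac1s+\frac{d}{s(1+b)},\qquad L:=r^+-r^-=\frac{d(2+b)}{s(1+b)} .
\]
Each $U_i$ vanishes at the edge where bidder $i$ enters the band. Integrating from that edge,
\[
U_1=y_0(r^+-r_1)+O(d^2),\qquad U_3=y_0\,\frac{r_1-r^-}{1+b}+O(d^2).
\]
Expanding $y_{\rm lo}$ gives $y=y_0\big[1-U_1-U_3-y_0(r_1-1/s)\big]+O(d^2)$. Up to $O(d^2)$, the mean of $U_1+U_3$ over $(r^-,r^+)$ is $\frac{d(2+s)}{2(1+s)^2}$, and the mean of $r_1-1/s$ is $-\frac{d}{2(1+s)}$. Moreover,
\[
y_0L=\frac d{1+s}\Big[1+\frac{d}{(1+s)(2+s)}+O(d^2)\Big].
\]
Since $U_1(r^-)=\int_{r^-}^{r^+}y\,dr_1$, we obtain
\begin{align*}
U_1(r^-)&=\frac d{1+s}\Big[1+\frac{d}{(1+s)(2+s)}-\frac{d(2+s)}{2(1+s)^2}+\frac{ds}{2(1+s)(2+s)}\Big]+O(d^3)\\
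&=\frac d{1+s}-\frac{d^2}{2(1+s)^3}+O(d^3).
\end{align*}

\paragraph{The contradiction.}
For $r_1<r^-$, we have $y=(1-U_1)/(1+r_1)$ and $\partial(1-U_1)/\partial r_1=y$. So $y$ is constant there. At $v_1=3s/2$ and $v_3=s$, using $1+r^-=(1+b)/s$, this gives
\[
x_2=\frac{s\,\big(1-U_1(r^-)\big)}{1+b}=\frac s{1+s}+\frac{s\,d^2}{2(1+s)^4}+O(d^3).
\]
For small $d$ this exceeds $s/(1+s)$. Yet it tends to $s/(1+s)$ as bidder 2 raises her bid $s-d$ towards $s$. This contradicts monotonicity. \qed

\subsection{Proof of Theorem~\ref{thm:base}}\label{app:base}

Suppose that a Pareto auction exists. Equation~\eqref{eq:env} and Lemma~\ref{lem:lp} hold for these budgets with the same proofs.

Let $a$ be the unique highest bidder at some profile, and suppose that her \emph{shortfall} $e:=v_a-u_a-\beta_a$ is at most $\min_l\beta_l$. If we keep only her budget constraint, \eqref{eq:lp} asks to minimize $\sum_{j\ne a}(v_a-v_j)x_j$ subject to $\sum_{j\ne a}(v_a+\alpha_{aj})x_j\ge e$. An optimal solution satisfies
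\begin{equation}\label{eq:short}
\sum_{j\ne a}(v_a+\alpha_{aj})x_j=e^+,
\end{equation}
and uses only bidders $j\neq a$ who minimize $(v_a+\alpha_{aj})/(v_j+\alpha_{aj})$. It has $v_jx_j\le e^+\le\beta_j$ for $j\ne a$, so the omitted constraints hold. The auction's allocation therefore has this form.

Label the bidders so that $\alpha_{13}<\alpha_{12}=M_1$ and $\beta_3\ge\beta_1=:\beta$. Fix $b\in(\beta/2,\beta)$ with $b+\alpha_{12}>\beta+\alpha_{13}$. Let $v_2=b$, $v_3=s=\beta+\eta$, and $v_k=\beta/2$ for $k\ge4$, where $\eta>0$ is small.

Suppose that bidder 1 bids $z<\beta$. With the bid $\beta$, bidder 3 would be the highest bidder and have no positive shortfall, so she would receive the whole item. By monotonicity she also does with the bid $s$, and so $x_1=0$. For $\beta\le z<s$, her shortfall is at most $\eta$, so $x_1\le\eta/s$ by~\eqref{eq:short}. Thus $u_1=O(\eta^2)$ at $z=s$. The function $e(z)=z-u_1(z)-\beta$ therefore has $e(s)=\eta+O(\eta^2)>0$.

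For $z\ge s$, let $\phi(z)=\min_{j\ne1}(z+\alpha_{1j})/(v_j+\alpha_{1j})$. Then $\phi(s)=1$ and $\phi(z)\le z/s$. As long as $e(z)\le\min_l\beta_l$, equation~\eqref{eq:short} gives, almost everywhere,
\[
e'(z)=1-x_1=e(z)\,\phi'(z)/\phi(z).
\]
So for any fixed $Z>\beta$ and all small enough $\eta$, we have $e(z)=e(s)\phi(z)$ on $[s,Z]$.

Choose $Z$ so large that $(Z+\alpha_{12})/(b+\alpha_{12})<(Z+\alpha_{13})/(\beta+\alpha_{13})$. For small $\eta$, bidder 2 is then the only minimizer in $\phi(Z)$, because each $k\ge4$ has a smaller value and no larger factor. At $v_1=Z$ we obtain
\[
x_2=\frac{e(Z)}{Z+\alpha_{12}}=\frac{\eta+O(\eta^2)}{b+\alpha_{12}} .
\]
Fix two permitted values of $b$ and a $Z$ that works for both. For small $\eta$, the higher bid gives bidder 2 the smaller share, contradicting monotonicity. \qed

\section{Myerson's Lemma}

We use the following standard form of Myerson's characterization.

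\begin{lemma}[Myerson~\cite{Mye}]\label{lem:mye}
Let the bidders have values $v_i\in(0,\infty)$ and utilities $v_ix_i-p_i$, with $x_i\in[0,1]$. A mechanism is truthful, individually rational and has nonnegative payments if and only if, for every $i$ and $\vv_{-i}$,
\begin{enumerate}
\item[(1)] $x_i(v_i,\vv_{-i})$ is nondecreasing in $v_i$, and
\item[(2)] $p_i(\vv)=v_ix_i(\vv)-\int_0^{v_i}x_i(z,\vv_{-i})\,dz$.
\end{enumerate}
\end{lemma}

\end{document}
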